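# Lagrange Multipliers and M-Stationarity in Relaxation Methods for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation methods for MPECs by Kadrani et al. and by Kanzow and Schwartz have M-stationary limit points under MPEC-CPLD, but their relaxed problems are known to possess Lagrange multipliers only under MPEC-LICQ. We ask whether one method can have both properties under MPEC-CPLD. All results are local and concern exact stationary points.

For schemes that replace each complementarity condition by $C^1$ inequalities in the two complementary quantities alone, the answer is no. If such a scheme has M-stationary limit points, its relaxed problems violate the Abadie constraint qualification for an MPEC satisfying MPEC-LICQ, and the Guignard constraint qualification for an MPEC satisfying MPEC-MFCQ. With one auxiliary variable per pair, the answer is yes: we give an explicit relaxation that, under MPEC-CPLD, satisfies the Abadie condition and has M-stationary limit points. A related construction works for arbitrary compact constraint sets if there is no nonzero abnormal multiplier.

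We also settle a conjecture of Hoheisel, Kanzow, and Schwartz. The Scholtes relaxation inherits CPLD but not CRCQ, and the Lin–Fukushima relaxation inherits neither.

**Key Words:** Complementarity constraints, Relaxation method, Constraint qualification, M-stationarity, Lifting

**Mathematics Subject Classification:** 65K05, 90C30, 90C33

## 1 Introduction

This paper deals with the program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in\Gamma\quad (i=1,\dots,l),\tag{1}$$

where $\Gamma:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$ and all functions are continuously differentiable on $\mathbb R^n$. As usual, (1) is called an MPEC.

A relaxation method replaces (1) by nonlinear programs $R(t)$ and lets $t\downarrow0$. Hoheisel, Kanzow, and Schwartz [4] compared five such methods, due to Scholtes [15], Lin and Fukushima [10], Kadrani et al. [6], Steffensen and Ulbrich [16], and Kanzow and Schwartz [7]. They used two criteria: the quality of the limits of stationary points of $R(t)$, and the constraint qualifications that make the local minimizers of $R(t)$ stationary in the first place.

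The two halves of their comparison do not match. Three of the methods have a convergence theorem under MPEC-CPLD, but for these three the existence of multipliers is established only under MPEC-LICQ. Under MPEC-LICQ, every local minimizer of (1) is strongly stationary [14]. The minimizers for which M-stationarity is really needed are therefore not covered, and at these points the convergence theorems may be vacuous. Is there a relaxation that has M-stationary limit points and also has multipliers under MPEC-CPLD?

Our contributions are the following.

- **The classical schemes** (Section 3). Under MPEC-CPLD, the Scholtes relaxation locally satisfies CPLD, and the Steffensen–Ulbrich relaxation locally satisfies the Abadie condition for small $t$. The other three relaxations may have no stationary point at all, even for linear data. At the end of [4, Section 3], it is conjectured that the Scholtes and Lin–Fukushima relaxations inherit CRCQ and CPLD from the MPEC. Exactly one of these four statements is true.
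- **An obstruction** (Section 4). Consider any scheme that replaces $\Gamma$ by planar sets converging to $\Gamma$ and described by $C^1$ inequalities. If it has M-stationary limit points, it cannot guarantee the Abadie condition under MPEC-LICQ, nor the existence of multipliers under MPEC-MFCQ.
- **A lifted scheme** (Section 5). One auxiliary variable per pair removes both obstructions. Under MPEC-CPLD, the new relaxed problems locally satisfy the Abadie condition for small $t$, and limits of their stationary points are M-stationary.

Later work has studied inexact solutions of the relaxed problems [8] and weaker conditions at the limit point [1]. Closest to Section 5 is the disjunctive regularization of Lämmel and Shikhman [9]. It describes the Kanzow–Schwartz feasible set by nonsmooth max-type constraints and satisfies a tailored LICQ under MPEC-LICQ. We use the same disjunction, but remain within smooth nonlinear programming. Auxiliary variables were used by Stein [17] to obtain an exact smooth reformulation, whose stationary points are in general only weakly stationary. To our knowledge, no earlier smooth relaxation combines M-stationary limit points with the Abadie condition, even under MPEC-LICQ.

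Section 2 contains definitions and a multiplier estimate, and Section 6 gives some final remarks. Norms are Euclidean, $\operatorname{supp}(y)$ is the support of a vector $y$, and $\partial$ is the convex subdifferential.

## 2 Preliminaries

### 2.1 Constraint Qualifications and Stationarity Concepts

Let $x$ be feasible for a standard nonlinear program, with Bouligand tangent cone $\mathcal T(x)$ and linearized cone $\mathcal L(x)$. We call $x$ *stationary* if it is the primal part of a KKT point. By Farkas' lemma, this means $\nabla f(x)^Td\ge0$ for all $d\in\mathcal L(x)$.

A family of active gradients is *positive-linearly dependent* if it admits a nontrivial linear relation in which the inequality constraints have nonnegative coefficients. Besides LICQ and MFCQ, we use the following conditions at $x$.

- CRCQ: every family of active gradients has constant rank near $x$.
- CPLD [11]: every family of active gradients that is positive-linearly dependent at $x$ is linearly dependent near $x$.
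- ACQ (Abadie): $\mathcal T(x)=\mathcal L(x)$.
- GCQ (Guignard): $\mathcal T(x)$ and $\mathcal L(x)$ have the same polar cone.

Both MFCQ and CRCQ imply CPLD. CPLD implies ACQ [2, 3], and ACQ implies GCQ. Under GCQ, local minimizers are stationary.

Now let $x^*$ be feasible for (1). Let $I_g$ be the set of active inequalities. Let $I_{00}$, $I_{0+}$, and $I_{+0}$ contain the indices with $G_i(x^*)=H_i(x^*)=0$, with $H_i(x^*)>0$, and with $G_i(x^*)>0$, respectively. Neighborhoods of $x^*$ are always taken so small that all inequalities that are strict at $x^*$ remain strict.

We write $c_j$ $(j\in J)$ for the functions

$$g_i\ (i\in I_g),\qquad h_i\ (\text{all } i),\qquad G_i\ (i\in I_{00}\cup I_{0+}),\qquad H_i\ (i\in I_{00}\cup I_{+0}).$$

They all vanish at $x^*$. MPEC-LICQ, MPEC-MFCQ, MPEC-CRCQ, and MPEC-CPLD are the corresponding standard conditions at $x^*$ for the system consisting of $g_i\le0$ $(i\in I_g)$ and $c_j=0$ for all remaining $j$. Linear data always satisfy MPEC-CRCQ.

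For $y\in\mathbb R^J$, put

$$A(x)y:=\sum_{j\in J}y_j\nabla c_j(x).$$

We call $y$ *admissible* if its entries belonging to the $g_i$ are nonnegative. The entries belonging to $G_i$ and $H_i$ are denoted by $y_{G_i}$ and $y_{H_i}$. Finally, let

$$\mathcal M:=\mathbb R^2_-\cup\{v\in\mathbb R^2\mid v_1v_2=0\}.$$

**Definition 2.1** The point $x^*$ is *C-stationary* if $-\nabla f(x^*)=A(x^*)y$ for some admissible $y$ with $y_{G_i}y_{H_i}\ge0$ for all $i\in I_{00}$. It is *M-stationary* if $y$ can be chosen with $(y_{G_i},y_{H_i})\in\mathcal M$ for all $i\in I_{00}$.

The customary multipliers of $G_i$ and $H_i$ are $-y_{G_i}$ and $-y_{H_i}$.

### 2.2 A Multiplier Estimate

For $y\in\mathbb R^J$, define the closed cone

$$O(y):=\{e\mid \operatorname{supp}(e)\subseteq\operatorname{supp}(y),\ e_jy_j\ge0\ \text{for all } j\}.$$

We write $y'\sqsubseteq y$ if each $y'_j$ lies between $0$ and $y_j$. Passing from $y$ to such a $y'$ preserves admissibility and both sign conditions in Definition 2.1.

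A nonzero vector of a subspace is *elementary* if its support is minimal. Every nonzero vector $y$ of a subspace is a sum of elementary vectors lying in $O(y)$, see [12].

Part (c) of the next lemma is a quantitative version of the idea by which Andreani, Martínez, and Schuverdt [2] derived quasinormality from CPLD.

**Lemma 2.2** *Let MPEC-CPLD hold at $x^*$. Then there are an open neighborhood $N$ of $x^*$ and $\kappa>0$ such that the following statements hold for all $x\in N$ and all admissible $y$.*

*(a) If $y\ne0$ and $A(x)y=0$, then the gradients $\nabla c_j$, $j\in\operatorname{supp}(y)$, are linearly dependent at every point of $N$.*

*(b) There is $y'\sqsubseteq y$ with $A(x)y'=A(x)y$ and $\kappa\|y'\|\le\|A(x)y\|$.*

*(c) If $y_jc_j(x)\ge0$ for all $j\in J$, then $\kappa|y_j|\le\|A(x)y\|$ for every $j$ with $c_j(x)\neq0$.*

**Proof.** There are only finitely many supports and cones $O(y)$. Hence we can choose an open ball $N_0$ around $x^*$ and $\kappa>0$ with two properties.

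(i) If $O(y)\cap\ker A(x^*)=\{0\}$, then $\|A(x)e\|\ge\kappa\|e\|$ for all $e\in O(y)$ and $x\in N_0$.

(ii) If $C$ is the support of an admissible elementary vector of $\ker A(x^*)$, then the gradients indexed by $C$ are minimally dependent at every $x\in N_0$.

Property (i) follows by compactness. In (ii), dependence persists by MPEC-CPLD, and independence of the proper subfamilies persists by continuity.

We claim that the admissible elementary vectors of $\ker A(x)$ have the same sign patterns for all $x\in N_0$. For $C$ as in (ii), the kernel vector of $A(x)$ with support $C$ and one prescribed entry is unique, continuous in $x$, and nowhere zero on $C$. Its sign pattern is therefore constant on $N_0$. Conversely, let $e$ be an admissible elementary vector of $\ker A(x)$. By (i), $O(e)$ contains an elementary vector of $\ker A(x^*)$. The sign pattern of that vector also occurs at $x$, so by minimality it is the sign pattern of $e$. This proves the claim, and (a) follows for every $N\subseteq N_0$.

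For (b), let $y'$ have minimal norm among all $y'\sqsubseteq y$ with $A(x)y'=A(x)y$. Then $O(y')$ contains no nonzero vector of $\ker A(x)$, since a small multiple of such a vector could be subtracted from $y'$. By the claim, $O(y')\cap\ker A(x^*)=\{0\}$, and (i) gives the estimate.

For (c), fix an index $j_0\in C$ in each set $C$ from (ii). The functions $c_j$, $j\in C\setminus\{j_0\}$, are part of a $C^1$ coordinate system centered at $x^*$. Choose $N\subseteq N_0$ so small that, in each of these finitely many coordinate systems, the segment $x(s)$, $s\in[0,1]$, from $x^*$ to any $x\in N$ is defined and stays in $N_0$. Along it, $c_j(x(s))=s\,c_j(x)$ for $j\in C\setminus\{j_0\}$.

Let $y$ be as in (c) and $y'$ as in (b). If $y\neq y'$, then $y-y'$ is a sum of elementary vectors $e\in O(y)$ of $\ker A(x)$. Consider one of them, with support $C$. Let $e(s)\in\ker A(x(s))$ have support $C$ and $e_{j_0}(s)=e_{j_0}$. Integrating the identity $\dot x(s)^TA(x(s))e(s)=0$ yields

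$$\sum_{j\in C}c_j(x)\int_0^1e_j(s)\,ds=0 .$$

Each integral is nonzero and has the sign of $y_j$. All terms of the sum are thus nonnegative, so $c_j(x)=0$ for all $j\in C$. Consequently $y'_j=y_j$ whenever $c_j(x)\ne0$, and (c) follows from (b). □

## 3 Constraint Qualifications for the Classical Schemes

All five classical methods fit the following pattern.

**Definition 3.1** A *planar scheme* assigns to each $t>0$ a $C^1$ map $\psi^t:\mathbb R^2\to\mathbb R^{q(t)}$ such that the sets $Z_t:=\{u\mid\psi^t(u)\le0\}$ converge to $\Gamma$ as $t\downarrow0$ in the Painlevé–Kuratowski sense. The relaxed problem $R(t)$ arises from (1) by replacing $(G_i(x),H_i(x))\in\Gamma$ with $\psi^t(G_i(x),H_i(x))\le0$.

We write $u=(a,b)$. For $u\in Z_t$, let $K_t(u)$ be the convex cone generated by the gradients of the components of $\psi^t$ that are active at $u$, with $K_t(u)=\{0\}$ if there are none.

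### 3.1 The Scheme by Scholtes

The problem $R^S(t)$ uses the inequalities $a\ge0$, $b\ge0$, $ab\le t$. The next theorem weakens the MPEC-MFCQ assumption of [4, Theorems 3.1 and 3.2].

**Theorem 3.2** *Let $x^*$ be feasible for (1) and satisfy MPEC-CPLD.*

*(a) There is a neighborhood $N$ of $x^*$ such that, for every $t>0$, standard CPLD holds at all feasible points $x\in N$ of $R^S(t)$.*

*(b) If $t_k\downarrow0$ and stationary points $x^k$ of $R^S(t_k)$ converge to $x^*$, then $x^*$ is C-stationary.*

**Proof.** Take $N$ and $\kappa$ from Lemma 2.2, and shrink $N$ so that

$$\varepsilon(x):=\sum_{i\in I_{+0}}\frac{|H_i(x)|}{G_i(x)}\|\nabla G_i(x)\|+\sum_{i\in I_{0+}}\frac{|G_i(x)|}{H_i(x)}\|\nabla H_i(x)\|\le\frac\kappa2\qquad(x\in N).$$

Let $x\in N$ be feasible for $R^S(t)$. Omitting the argument $x$, consider

$$v=\sum_i\lambda_i\nabla g_i+\sum_i\mu_i\nabla h_i-\sum_i\alpha_i\nabla G_i-\sum_i\beta_i\nabla H_i+\sum_i\delta_i(H_i\nabla G_i+G_i\nabla H_i),$$

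where $\lambda,\alpha,\beta,\delta\ge0$ vanish for inactive constraints. Collecting the coefficients of the $\nabla c_j$ gives $v=A(x)y+r$, where $y$ is admissible and

$$y_{G_i}=\delta_iH_i-\alpha_i,\qquad y_{H_i}=\delta_iG_i-\beta_i,\qquad r=\sum_{i\in I_{+0}}\delta_iH_i\nabla G_i+\sum_{i\in I_{0+}}\delta_iG_i\nabla H_i .$$

If $\delta_i>0$, then $G_i,H_i>0$ and $\alpha_i=\beta_i=0$. It follows that $y_jc_j(x)\ge0$ for all $j\in J$, and that $y_{G_i}y_{H_i}\ge0$ for all $i\in I_{00}$.

Let $Y$ be the largest $|y_j|$ with $c_j(x)\ne0$, and $Y=0$ if there is no such $j$. For $i\in I_{+0}$ with $\delta_i>0$, we have $\delta_iH_i=y_{H_i}H_i/G_i\le YH_i/G_i$, and a symmetric bound holds on $I_{0+}$. Hence $\|r\|\le\varepsilon(x)Y$. Lemma 2.2(c) gives $\kappa Y\le\|v\|+\kappa Y/2$, so

$$Y\le\frac{2\|v\|}{\kappa},\qquad\|r\|\le\frac{2\varepsilon(x)\|v\|}{\kappa}.\tag{2}$$

For (a), suppose that $v=0$ is a nontrivial relation. Then $Y=0$ by (2), which forces $\delta=0$. Thus $y\ne0$ and $A(x)y=0$. By Lemma 2.2(a), the gradients occurring in the relation are linearly dependent on all of $N$. This is CPLD at $x$.

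For (b), take $v=-\nabla f(x^k)$. Since $\varepsilon(x^k)\to0$, (2) shows that $r^k\to0$. Lemma 2.2(b) replaces the vectors $y^k$ by a bounded sequence satisfying the same sign conditions. Any accumulation point of this sequence proves C-stationarity. □

In contrast, CRCQ is not inherited.

**Example 3.3** Let $x=(a,b)$, $(G_1,H_1)=(a,b)$, and $G_2=H_2=(a+b)/2$. The data are linear, so MPEC-CRCQ holds at $x^*=0$. At $(\sqrt t,\sqrt t)$, both product constraints of $R^S(t)$ are active. Their gradients $(b,a)$ and $\frac{a+b}2(1,1)$ have rank one at this point and rank two at nearby points with $a\ne b$. Hence CRCQ fails there for every $t>0$.

### 3.2 The Scheme by Lin and Fukushima

This scheme uses $ab\le t^2$ and $(a+t)(b+t)\ge t^2$. Under MPEC-MFCQ, it has the same properties as the Scholtes scheme [4]. Beyond MPEC-MFCQ, the two differ.

**Example 3.4** Consider the linear MPEC

$$\min\ a-b\quad\text{s.t.}\quad a+b\le0,\quad(a,b)\in\Gamma,$$

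whose only feasible point is the origin. A feasible point of the relaxed problem satisfies

$$t|a+b|\le ab\le\min\{t^2,(a+b)^2/4\}.$$

If $a+b\ne0$, this gives $4t\le|a+b|\le t$, which is impossible. So $a+b=0$, and then $a=b=0$.

The active gradients at the origin are multiples of $(1,1)$, whereas $\nabla f=(1,-1)$. The relaxed problem therefore has no stationary point for any $t>0$. In particular, GCQ, CPLD, and CRCQ fail at its solution.

Theorem 3.2(a) and Examples 3.3 and 3.4 settle the conjecture from [4].

### 3.3 The Scheme by Steffensen and Ulbrich

The problem $R^{SU}(t)$ uses $a\ge0$, $b\ge0$, and $\Phi_t(a,b)\le0$, where

$$\Phi_t(a,b):=\begin{cases}a+b-|a-b|,&|a-b|\ge t,\\ a+b-t\,\theta\big(\frac{a-b}t\big),&|a-b|<t.\end{cases}$$

Here $\theta\in C^2[-1,1]$ satisfies $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$, and $\theta''>0$ on $(-1,1)$. Thus $|\theta'(s)|<1$ and $|s|<\theta(s)\le1$ on $(-1,1)$. It follows that $\Phi_t\le0$ on $\Gamma$, and that the zero set of $\Phi_t$ consists of three parts:

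- the ray $\{a\ge t,\ b=0\}$, on which $\nabla\Phi_t=(0,2)$;
- the ray $\{a=0,\ b\ge t\}$, on which $\nabla\Phi_t=(2,0)$;
- an arc in $\{a,b>0,\ a+b\le t\}$, on which both partial derivatives are positive.

The next result was obtained under MPEC-LICQ in [4, Theorem 3.11]. The auxiliary program below is a variant of the one used there.

**Theorem 3.5** *Let $x^*$ be feasible for (1) and satisfy MPEC-CPLD. Then there are a neighborhood $N$ of $x^*$ and $\bar t>0$ such that, for all $t\in(0,\bar t\,]$, standard ACQ holds at all feasible points $\hat x\in N$ of $R^{SU}(t)$.*

**Proof.** Take $N$ from Lemma 2.2. Shrink it and choose $\bar t$ so that $G_i+H_i>\bar t$ on $N$ for all $i\notin I_{00}$. Only pairs with $i\in I_{00}$ can then lie on the arc.

Define a program $Q$ from $R^{SU}(t)$ as follows. If $(G_i(\hat x),H_i(\hat x))$ lies on the first ray, replace the three constraints of this pair by $H_i(x)=0$. If it lies on the second ray, replace them by $G_i(x)=0$. Near $\hat x$, every feasible point of $Q$ is feasible for $R^{SU}(t)$, and the two programs have the same linearized cone at $\hat x$. It therefore suffices to verify CPLD, and hence ACQ, for $Q$.

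A positive-linear dependence among the active gradients of $Q$ has the form $A(\hat x)y=0$, with $y$ admissible and $y_jc_j(\hat x)\ge0$ for all $j$. If a constraint $\Phi_t(G_i,H_i)\le0$ had a positive coefficient, its pair would lie on the arc. Then $y_{G_i}>0$ and $G_i(\hat x)>0$, contrary to Lemma 2.2(c). So only the gradients $\nabla c_j$ occur in the relation, and Lemma 2.2(a) yields CPLD. □

### 3.4 The Schemes by Kadrani et al. and by Kanzow and Schwartz

The first of these schemes uses $a,b\ge-t$ and $(a-t)(b-t)\le0$. The second uses $a,b\ge0$ and $\phi(a-t,b-t)\le0$, where $\phi(\alpha,\beta)=\alpha\beta$ if $\alpha+\beta\ge0$ and $\phi(\alpha,\beta)=-(\alpha^2+\beta^2)/2$ otherwise. The latter inequality is equivalent to $\min\{a,b\}\le t$. For both schemes, inspection of the active gradients gives

$$K_t(u)\subseteq\mathcal M\ \text{ for all }u\in Z_t,\qquad K_t(u)\subseteq\mathbb R^2_-\ \text{ if, in addition, }a=b.\tag{3}$$

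We now introduce test problems that will also be used in Section 4. For $\sigma\in\mathbb R$, put

$$\varphi_\sigma(u):=2|a-b-\sigma|-(a+b),\qquad v(\xi):=(1-\xi,\,1+\xi).$$

The subgradients of $\varphi_\sigma$ at $u$ are the vectors $-v(\xi)$, where $\xi=2\operatorname{sign}(a-b-\sigma)$ if $a-b\neq\sigma$, and $\xi\in[-2,2]$ otherwise. Minimizing $\varphi_\sigma$ over $\Gamma$ amounts to solving the MPEC

$$\min_{a,b,\omega}\ \omega\quad\text{s.t.}\quad\pm2(a-b-\sigma)-(a+b)\le\omega,\quad(a,b)\in\Gamma.\tag{4}$$

For any planar scheme, a stationary point $(u,\omega)$ of the relaxation of (4) satisfies

$$0\in\partial\varphi_\sigma(u)+K_t(u).\tag{5}$$

**Example 3.6** For $\sigma=0$, problem (4) is, up to a linear change of variables, the example of Scheel and Scholtes [14] known as `scholtes4`. Its unique solution is the origin, where MPEC-MFCQ holds.

If $a\ne b$, then (5) requires $v(2)$ or $v(-2)$ to lie in $K_t(u)$, but neither belongs to $\mathcal M$. If $a=b$, then (3) and (5) require $v(\xi)\in\mathbb R^2_-$, but the entries of $v(\xi)$ add up to $2$. So neither relaxation has a stationary point for any $t>0$.

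## 4 An Obstruction for Planar Schemes

One might hope to repair Example 3.6 by choosing another shape for $Z_t$ or other defining functions. We show that some MPEC satisfying MPEC-MFCQ always defeats such a repair.

We say that a planar scheme has *M-stationary limits* if the following holds for every MPEC with $C^\infty$ data: whenever $t_k\downarrow0$ and stationary points of $R(t_k)$ converge to a point $x^*$ satisfying MPEC-LICQ, the point $x^*$ is M-stationary.

**Theorem 4.1** *Let a planar scheme have M-stationary limits, and let $t_k\downarrow0$. Then the following statements hold along a subsequence.*

*(a) For the constraint $x\in\Gamma\subseteq\mathbb R^2$, which satisfies MPEC-LICQ everywhere, $R(t_k)$ violates ACQ at feasible points $u^k\to0$.*

*(b) There is an MPEC with $C^\infty$ data, $n=4$, and $l=1$, satisfying MPEC-MFCQ at the origin, such that $R(t_k)$ has local minimizers $x^k\to0$ that are not stationary. In particular, GCQ fails at $x^k$.*

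We use an elementary interpolation. Put $s_k:=2^{-k}$, and let $\chi$ be a $C^\infty$ function that equals $1$ near $0$ and has support in $(-\frac14,\frac14)$. Any convergent sequence $v^k\to v$ satisfies $\|v^k-v\|\le2^{-k^2}$ after passing to a subsequence and renumbering. Then

$$\eta(s):=v+\sum_{k\ge1}\chi(s/s_k-1)(v^k-v)\tag{6}$$

is of class $C^\infty$, since the $m$-th derivative of the $k$-th term is $O(2^{mk-k^2})$. The terms have disjoint supports, so $\eta(0)=v$ and $\eta\equiv v^k$ near $s_k$.

**Lemma 4.2** *Let a planar scheme have M-stationary limits. If $t_k\downarrow0$, $u^k\in Z_{t_k}$, $u^k\to0$, and $v^k\in K_{t_k}(u^k)$ converges to $v$, then $v\in\mathcal M$.*

**Proof.** With $\eta$ from (6), consider the MPEC of minimizing $-\eta(s)^Tu$ over $(u,s)\in\Gamma\times\mathbb R$. The points $(u^k,s_k)$ are stationary for $R(t_k)$ and converge to the origin. MPEC-LICQ holds there, and the unique multiplier is $(y_{G_1},y_{H_1})=v$. Hence $v\in\mathcal M$. □

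The next lemma rests on a max–min argument. It reflects the topological role of C-stationary points found by Jongen, Rückmann, and Shikhman [5], but needs no regularity of $Z_t$.

**Lemma 4.3** *Let a planar scheme have M-stationary limits, and let $t_k\downarrow0$. Then there are $\sigma_k\to0$ and $u^k\to0$ such that, for all large $k$, the point $u^k$ is a local minimizer of $\varphi_{\sigma_k}$ on $Z_{t_k}$ and*

$$0\notin\partial\varphi_{\sigma_k}(u^k)+K_{t_k}(u^k).$$

**Proof.** Let $B$ be the closed disc of radius $2$ around the origin. For large $k$, define

$$m_k(\sigma):=\min\{\varphi_\sigma(u)\mid u\in Z_{t_k}\cap B\}.$$

This function is Lipschitz with constant $2$.

On $\Gamma$ we have $a+b=|a-b|$, and hence $\varphi_\sigma(u)\ge-|\sigma|+|a-b-\sigma|$. So $\varphi_\sigma$ has the minimal value $-|\sigma|$ on $\Gamma$, attained only at the point with $a-b=\sigma$. For $|\sigma|\le1$, this point is interior to $B$. Since $Z_{t_k}\to\Gamma$, it follows that $m_k(\sigma_k)\to-|\sigma|$ whenever $\sigma_k\to\sigma\in[-1,1]$, and that the corresponding minimizers converge to that point.

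Let $\tau_k$ maximize $m_k$ on $[-1,1]$. From $m_k(\tau_k)\ge m_k(0)\to0$, we obtain $\tau_k\to0$. Let $W_k$ be the set of pairs $(\sigma,u)$ such that $|\sigma-\tau_k|\le1/k$ and $u$ attains $m_k(\sigma)$. These pairs tend to zero uniformly. For large $k$, each such $u$ is therefore a local minimizer of $\varphi_\sigma$ on $Z_{t_k}$. It remains to show that, for all large $k$, some pair in $W_k$ violates (5) with $t=t_k$.

Suppose instead that, for infinitely many $k$, every $(\sigma,u)\in W_k$ has a subgradient $-v(\xi)\in\partial\varphi_\sigma(u)$ with $v(\xi)\in K_{t_k}(u)$. We have $v(\xi)\in\mathcal M$ only for $\xi=\pm1$. By Lemma 4.2, we can therefore fix a large $k$ for which all these numbers satisfy $0<|\xi|<2$.

The inequality $|\xi|<2$ forces $a-b=\sigma$. For $\sigma$ near $\tau_k$, the minimizer $u(\sigma)$ is thus determined by

$$a-b=\sigma,\qquad a+b=-m_k(\sigma),$$

and is a Lipschitz function of $\sigma$.

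Let $\xi$ belong to the pair $(\tau_k,u(\tau_k))$. Since $v(\xi)$ is a nonnegative combination of active gradients, we have

$$v(\xi)^T(u-u(\tau_k))\le o(\|u-u(\tau_k)\|)\qquad(u\in Z_{t_k}).$$

Inserting $u=u(\sigma)$ gives

$$m_k(\tau_k)-m_k(\sigma)-\xi(\sigma-\tau_k)\le o(|\sigma-\tau_k|).$$

The difference $m_k(\tau_k)-m_k(\sigma)$ is nonnegative. Letting $\sigma\to\tau_k$ from both sides yields $\xi=0$, a contradiction. □

**Proof of Theorem 4.1.** Take $\sigma_k$ and $u^k$ from Lemma 4.3.

(a) Since $\varphi_{\sigma_k}$ is convex and Lipschitz, its directional derivative at the local minimizer $u^k$ is nonnegative on the tangent cone of $Z_{t_k}$. Under ACQ, this cone is the polar of the finitely generated cone $K_{t_k}(u^k)$. The sum rule of convex analysis would then give $0\in\partial\varphi_{\sigma_k}(u^k)+K_{t_k}(u^k)$, contrary to Lemma 4.3.

(b) Let $\eta$ interpolate a subsequence of $\sigma_k\to0$ as in (6), and consider

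$$\min_{a,b,s,\omega}\ \omega\quad\text{s.t.}\quad\pm2(a-b-\eta(s))-(a+b)\le\omega,\quad(a,b)\in\Gamma.$$

MPEC-MFCQ holds at the origin, as the direction of increasing $\omega$ shows. Since $\eta\equiv\sigma_k$ near $s_k$, the point $x^k:=(u^k,s_k,\varphi_{\sigma_k}(u^k))$ is a local minimizer of $R(t_k)$, and $x^k\to0$. If $x^k$ were stationary, (5) would hold at $u^k$, again contrary to Lemma 4.3. □

The results of [4, 7] give GCQ under MPEC-LICQ for the two schemes of Section 3.4. By Theorem 4.1, no planar scheme with M-stationary limits can improve this conclusion to ACQ or weaken this assumption to MPEC-MFCQ.

## 5 Lifted Relaxation Schemes

### 5.1 One Auxiliary Variable per Pair

The Kanzow–Schwartz set is the union of the convex strips $[0,t]\times[0,\infty)$ and $[0,\infty)\times[0,t]$. If the strips are kept together, the reentrant corner $(t,t)$ causes the failure in Example 3.6. If they are separated, the corners $(t,0)$ and $(0,t)$ admit multipliers outside $\mathcal M$. We therefore place the strips on two surfaces in $\mathbb R^3$ that touch tangentially above $\Gamma$ and are disjoint elsewhere.

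Put $w_i(x):=(G_i(x)H_i(x))^2$. The *lifted relaxation* $R^L(t)$ is the following program in $(x,z)\in\mathbb R^n\times\mathbb R^l$, where $i=1,\dots,l$:

$$\begin{aligned}\min\ f(x)\quad\text{s.t.}\quad&g(x)\le0,\quad h(x)=0,\quad G_i(x)\ge0,\quad H_i(x)\ge0,\\&0\le z_i\le w_i(x),\qquad z_i\,(w_i(x)-z_i)\le0,\\&(G_i(x)-t)\,z_i\le0,\qquad(H_i(x)-t)\,(w_i(x)-z_i)\le0.\end{aligned}$$

At a feasible point $(\hat x,\hat z)$, each index belongs to exactly one of the sets

$$S_0:=\{i\mid w_i(\hat x)=0\},\quad S_G:=\{i\mid\hat z_i=w_i(\hat x)>0\},\quad S_H:=\{i\mid\hat z_i=0<w_i(\hat x)\}.$$

The last two constraints say that $G_i(\hat x)\le t$ for $i\in S_G$ and $H_i(\hat x)\le t$ for $i\in S_H$. Thus the projection of the feasible set onto the $x$-space is exactly the Kanzow–Schwartz feasible set.

We associate with $(\hat x,\hat z)$ the program

$$\begin{aligned}P:\quad\min\ f(x)\quad\text{s.t.}\quad&g(x)\le0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0,\\&G_i(x)\le t\ \ (i\in S_G),\qquad H_i(x)\le t\ \ (i\in S_H).\end{aligned}$$

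The following lemma needs no constraint qualification for (1).

**Lemma 5.1** *Let $t>0$, and let $(\hat x,\hat z)$ be feasible for $R^L(t)$.*

*(a) The point $(\hat x,\hat z)$ is stationary for $R^L(t)$ if and only if $\hat x$ is stationary for $P$.*

*(b) If ACQ holds for $P$ at $\hat x$, then it holds for $R^L(t)$ at $(\hat x,\hat z)$.*

**Proof.** Put $\zeta_i:=w_i$ if $i\in S_G$, or if $i\in S_0$ and $G_i(\hat x)=0$. Put $\zeta_i:=0$ otherwise. Then $\zeta(\hat x)=\hat z$.

If $x$ is feasible for $P$ and close to $\hat x$, then $(x,\zeta(x))$ is feasible for $R^L(t)$. Indeed, it suffices that $G_i(x)\le t$ in the first case and $H_i(x)\le t$ in the second. For $i\notin S_0$, this is a constraint of $P$. For $i\in S_0$, the function in question vanishes at $\hat x$, so the inequality holds by continuity.

We claim that the linearized cone of $R^L(t)$ at $(\hat x,\hat z)$ is

$$\{(d,e)\mid d\in\mathcal L_P(\hat x),\ e_i=\nabla\zeta_i(\hat x)^Td\ \ (i=1,\dots,l)\}.\tag{7}$$

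It is enough to linearize the five constraints containing $z_i$.

*Case 1: $i\in S_0$.* Here $\hat z_i=w_i(\hat x)=0$ and $\nabla w_i(\hat x)=0$. Hence all five constraints have zero gradient with respect to $x$. The two bounds on $z_i$ give $e_i=0=\nabla\zeta_i(\hat x)^Td$, and the other three constraints impose nothing further.

*Case 2: $i\in S_H$.* The bound $z_i\le w_i$ is inactive. The constraints $z_i\ge0$ and $z_i(w_i-z_i)\le0$ give $e_i=0$. The constraint $(G_i-t)z_i\le0$ has zero gradient with respect to $x$ and adds nothing. The last constraint is active exactly if $H_i(\hat x)=t$, and then it gives $w_i(\hat x)\nabla H_i(\hat x)^Td\le0$.

*Case 3: $i\in S_G$.* The constraints are invariant under the simultaneous exchanges $G_i\leftrightarrow H_i$ and $z_i\leftrightarrow w_i-z_i$. By Case 2, we get $e_i=\nabla w_i(\hat x)^Td$, together with $\nabla G_i(\hat x)^Td\le0$ if $G_i(\hat x)=t$.

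This proves (7). Since the objective does not depend on $z$, statement (a) follows. Under ACQ for $P$, every $d\in\mathcal L_P(\hat x)$ is tangent to the feasible set of $P$. The $C^1$ map $x\mapsto(x,\zeta(x))$ then shows that every vector in (7) is tangent to the feasible set of $R^L(t)$. This proves (b). □

We can now answer the question from the introduction.

**Theorem 5.2** *Let $x^*$ be feasible for (1) and satisfy MPEC-CPLD.*

*(a) There are a neighborhood $N$ of $x^*$ and $\bar t>0$ such that, for all $t\in(0,\bar t\,]$, standard ACQ holds at all feasible points $(x,z)$ of $R^L(t)$ with $x\in N$.*

*(b) If $t_k\downarrow0$, $(x^k,z^k)$ is stationary for $R^L(t_k)$, and $x^k\to x^*$, then $x^*$ is M-stationary.*

**Proof.** Take $N$ from Lemma 2.2. Shrink it and choose $\bar t$ so that, on $N$, we have $G_i>\bar t$ for $i\in I_{+0}$ and $H_i>\bar t$ for $i\in I_{0+}$. Let $t\le\bar t$, let $(x,z)$ be feasible with $x\in N$, and let $P$ be the associated program.

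Every constraint of $P$ that is active at $x$ has gradient $\pm\nabla c_j(x)$ for some $j\in J$, with the plus sign for the $g_i$. No $j$ occurs twice, because $t>0$. A positive-linear dependence among these gradients therefore gives an admissible $y\neq0$ with $A(x)y=0$. By Lemma 2.2(a), $P$ satisfies CPLD at $x$. Lemma 5.1(b) now proves (a).

For (b), Lemma 5.1(a) gives $-\nabla f(x^k)=A(x^k)y^k$ for large $k$, where the admissible vector $y^k$ is formed from multipliers of the program $P$ associated with $(x^k,z^k)$. Let $i\in I_{00}$, and suppose that $y^k_{G_i}>0$. Then $P$ contains the constraint $G_i\le t_k$, so $i\in S_G$. Hence $H_i(x^k)>0$, and $P$ contains no upper bound on $H_i$. This gives $y^k_{H_i}=0$. In the same way, $y^k_{H_i}>0$ implies $y^k_{G_i}=0$. Consequently,

$$(y^k_{G_i},y^k_{H_i})\in\mathcal M\qquad(i\in I_{00}).$$

By Lemma 2.2(b), we may replace $y^k$ by a bounded sequence with the same properties. Since $\mathcal M$ is closed, any accumulation point proves M-stationarity. □

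In Example 3.6, for instance, $(a,b,\omega,z)=(t,t,-2t,t^4)$ is a stationary point of $R^L(t)$, with $\xi=-1$. More generally, three of the convergence theorems are never vacuous at a strict local minimizer.

**Corollary 5.3** *Let $x^*$ be a strict local minimizer of (1) satisfying MPEC-CPLD. For all small $t>0$, each of $R^S(t)$, $R^{SU}(t)$, and $R^L(t)$ has a stationary local minimizer whose $x$-part tends to $x^*$ as $t\downarrow0$.*

**Proof.** Choose a small closed ball $B$ around $x^*$ on which $x^*$ is the unique minimizer of (1). Each relaxed problem with the additional constraint $x\in B$ has a compact feasible set containing $x^*$, or $(x^*,0)$ in the lifted case. Let $x(t)$ be the $x$-part of a global minimizer.

Every accumulation point of $x(t)$ as $t\downarrow0$ lies in $B$, is feasible for (1), and has objective value at most $f(x^*)$. So $x(t)\to x^*$, and the constraint $x\in B$ is eventually inactive. Stationarity follows from Theorems 3.2(a), 3.5, and 5.2(a). □

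Table 1 extends the summary given in [4].

| Relaxation | Scholtes | Lin–Fukush. | Kadrani et al. | Steff.–Ulbrich | K.–Schwartz | Lifted |
|---|---|---|---|---|---|---|
| Assuming MPEC- | **CPLD** | MFCQ | CPLD | CPLD | CPLD | **CPLD** |
| limit points are | **C** | C | M | C | M | **M** |
| Assuming MPEC- | **CPLD** | MFCQ | LICQ | **CPLD** | LICQ | **CPLD** |
| $R(t)$ satisfies | **CPLD** | MFCQ | GCQ | **ACQ** | GCQ | **ACQ** |
| Corollary 5.3 holds | **yes** | **no** | **no** | **yes** | **no** | **yes** |

Table 1: Local properties for small $t$. Bold entries are proved here; the others are taken from [4].

### 5.2 Arbitrary Compact Constraint Sets

Tangential gluing does not depend on the structure of $\Gamma$. Consider

$$\min f(x)\quad\text{s.t.}\quad F(x)\in D,$$

where $F$ is of class $C^1$ and $D\subseteq\mathbb R^m$ is nonempty and compact. For local questions, a closed set can be intersected with a large ball.

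Let $\mathcal N_D$ be the limiting normal cone, whose elements are the limits of proximal normals at nearby points [13]. A feasible point $x^*$ is *M-stationary* if $-\nabla f(x^*)\in F'(x^*)^T\mathcal N_D(F(x^*))$. It has *no nonzero abnormal multiplier* if $F'(x^*)^Tv\ne0$ for all nonzero $v\in\mathcal N_D(F(x^*))$.

For $t\in(0,\frac12)$, choose $\pi^1,\dots,\pi^q\in D$, with $q\ge2$ and repetitions allowed, such that every point of $D$ is within distance $t^2$ of some $\pi^j$. Put

$$\rho_j(x):=\|F(x)-\pi^j\|^2,\qquad w(x):=\prod_{j=1}^q\max\{0,\rho_j(x)-(t-t^2)^2\}^2 .$$

Let $R^D(t)$ be the following $C^1$ program in $(x,z)\in\mathbb R^n\times\mathbb R$:

$$\begin{aligned}\min\ f(x)\quad\text{s.t.}\quad&0\le z\le q\,w(x),\qquad\prod_{j=1}^q(z-j\,w(x))=0,\\&(\rho_j(x)-t^2)\prod_{i\ne j}(z-i\,w(x))^2\le0\qquad(j=1,\dots,q).\end{aligned}$$

Its feasible points are exactly the pairs $(x,j\,w(x))$ with $\rho_j(x)\le t^2$. Their projection onto the $x$-space contains $F^{-1}(D)$ and is contained in $\{x\mid\operatorname{dist}(F(x),D)\le t\}$.

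**Theorem 5.4** *Let $F(x^*)\in D$, and suppose that $x^*$ has no nonzero abnormal multiplier.*

*(a) For all small $t>0$, ACQ holds at all feasible points $(x,z)$ of $R^D(t)$ with $x$ in a fixed neighborhood of $x^*$.*

*(b) If $t_k\downarrow0$, $(x^k,z^k)$ is stationary for $R^D(t_k)$, and $x^k\to x^*$, then $x^*$ is M-stationary.*

**Proof.** Let $(x,z)$ be feasible. If $w(x)=0$, choose $j$ with $\rho_j(x)\le(t-t^2)^2$. Otherwise, put $j:=z/w(x)$. In both cases, the linearized cone is

$$\{(d,\,j\nabla w(x)^Td)\mid\nabla\rho_j(x)^Td\le0\ \text{ if }\rho_j(x)=t^2\}.\tag{8}$$

In the first case, $\nabla w(x)=0$, the bounds force the last component to vanish, and all other constraints have zero gradient. In the second case, the gradient of the equality constraint is a nonzero multiple of that of $z-jw$, and an active bound adds nothing. The product inequalities with index different from $j$ contain the factor $(z-jw)^2$ and have zero gradient. The one with index $j$ is $\rho_j-t^2$ times a positive factor.

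As in Lemma 5.1, it follows from (8) that ACQ holds if $\rho_j(x)<t^2$ or $\nabla\rho_j(x)\ne0$. Moreover, with $e:=(F(x)-\pi^j)/t$, stationarity means

$$\nabla f(x)+\lambda F'(x)^Te=0,\qquad\lambda\ge0,\qquad\lambda=0\ \text{ if }\rho_j(x)<t^2.\tag{9}$$

Suppose that $\rho_j(x)=t^2$, so that $\|e\|=1$. Then $w(x)>0$, and hence $\operatorname{dist}(F(x),D)\ge t-2t^2$. Let $\pi$ be a nearest point of $D$ to $\bar u:=F(x)-\frac t2e$. Then $e':=\frac2t(\bar u-\pi)$ is a proximal normal to $D$ at $\pi$, and $\|e'\|\le1$ because $\|\bar u-\pi^j\|=t/2$.

Since $F(x)-\pi=\frac t2(e+e')$, we have $\|F(x)-\pi\|\le t$ and $\|e+e'\|\ge2-4t$. The parallelogram law gives

$$\|e-e'\|^2\le4-(2-4t)^2\le16t.$$

Therefore, as $t\downarrow0$ and $x\to x^*$, all accumulation points of such vectors $e$ are unit vectors in $\mathcal N_D(F(x^*))$.

By the assumption on $x^*$, there is thus $\kappa>0$ with $\|F'(x)^Te\|\ge\kappa$ whenever $\rho_j(x)=t^2$, $t$ is small, and $x$ is close to $x^*$. Since $\nabla\rho_j(x)=2tF'(x)^Te$, this proves (a). It also shows that the multipliers in (9) stay bounded along the sequence in (b). Passing to the limit along a subsequence proves (b). □

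For (1), take $F=(g,h,G,H)$. MPEC-MFCQ excludes nonzero abnormal multipliers, and the two notions of M-stationarity agree. Under MPEC-MFCQ, a single auxiliary variable is therefore enough for any number of pairs. The price is that all constraints are relaxed together, and that the number of inequalities grows rapidly as $t\downarrow0$.

## 6 Final Remarks

Under MPEC-CPLD, the methods of Scholtes and of Steffensen and Ulbrich are the only two of the five classical schemes whose relaxed problems always have multipliers at nearby local minimizers for small $t$. Among planar schemes, this guarantee is incompatible with M-stationary limits. The two become compatible once auxiliary variables are admitted.

Our results concern exact stationary points. The lifted problems in general violate CPLD where two sheets touch, and we do not claim that Theorem 5.2(b) extends to approximate stationary points. For the classical schemes with M-stationary limits, it is known that the corresponding statement fails [8]. We also make no claim about numerical performance. Lemma 5.1 shows that a stationary point of $R^L(t)$ is a stationary point of a program with simple bounds on $G$ and $H$, which suggests treating the variables $z$ implicitly in an active-set method.
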